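# Order-Optimal Storage for Sliding Support Recovery of Sparse Chirp Radar Echoes with Sub-Nyquist Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segment-sliding reconstruction recovers pulsed radar echoes from sub-Nyquist samples with much less storage than full-range reconstruction. This paper determines how much further the storage can be reduced for support recovery in Gaussian noise, counting the bits that a one-pass receiver carries from one sample to the next. Targets occupy the range cells independently with probability $p$. The expected numbers of misses and false discoveries must each be at most a fraction $\beta$ of the expected number of targets. A lower bound is proved that holds regardless of computational power. For a linear frequency modulated pulse of $N_p$ Nyquist samples and a random demodulator, a multilevel sliding receiver attains this bound up to a constant factor. The minimal storage is of order $N_p\ln(1/\beta)/\mathcal E^2$ bits, where $\mathcal E$ is the matched-filter signal-to-noise ratio of the weakest target. The two bounds match for a fixed down-sampling ratio, bounded dynamic range, small $p\ge1/N_p$, $\beta$ not too small, and $(2+\epsilon)\ln(1/p)\le\mathcal E\le p^{-1/20}$. In particular, for fixed $\beta$ and any fixed margin above the detection threshold of unconstrained receivers, order $N_p/\ln^2(1/p)$ bits are necessary and sufficient.**

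## I. Introduction

A wideband pulsed radar produces a long stream of samples in each receive interval. A random demodulator (RD) [2] lowers the rate of this stream, but the sparse recovery problem over the full range is still very large. Zhang, Xi, Chen, Zhang and Liu [1] addressed this difficulty with segment-sliding reconstruction (SegSR). Let a pulse contain $N_p$ Nyquist samples and $M_p=N_p/R$ compressive samples. With segments of $S$ pulse widths, SegSR stores a matrix with $S(S+1)M_pN_p$ entries, and in the simulations of [1] its noise performance is close to that of full-range recovery.

The matrix can be regenerated from the pulse and the chipping sequence, so it need not be stored. What must be stored is information about the received data. SegSR keeps $(S+1)M_p$ samples. On the other hand, if a fraction $p$ of the range cells is occupied, the target positions in one pulse width can be described by about $N_p\,p\log_2(1/p)$ bits. This paper asks where the true requirement lies.

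Other streaming recovery methods [3], [4] also keep a window of data, and [5] bounds the error caused by a finite buffer in strongly convex problems. These are achievability results. Lower bounds on memory go back to Hellman and Cover [6]. They have been developed for sparse mean detection and regression [7]–[9], correlation detection [10], and other planted structures [11], [12]. Reference [13] studies a related problem in which the index to be tested is revealed after the data have been stored.

The works closest in method are [9] and [10]. They treat identically distributed samples, and their main inequalities require bounded likelihood ratios. Gaussian models are handled by truncation, and the resulting tradeoffs are tight up to logarithmic factors. A radar receiver instead faces a known matrix of overlapping, shifted echoes. Moreover, near the detection threshold the signal-to-noise ratio (SNR) is itself logarithmic. A bound with logarithmic slack cannot then decide whether it is possible to improve on storing a window of samples.

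The main contributions are as follows. (a) We prove a storage lower bound for Gaussian noise and an arbitrary known matrix, with no truncation and with explicit dependence on the miss rate. (b) For the linear frequency modulated (LFM) pulse of [1], we construct a receiver that meets the bound up to a constant factor, under the conditions listed in the abstract and stated exactly in Theorem 3. (c) It follows that near the detection threshold, as $p\to0$, a vanishing number of bits per sample of the pulse suffices, although this number far exceeds the entropy of the target positions.

Several ingredients are known. Cutting a stream into blocks to bound memory is used in [7] and [10]. The Gaussian level-one inequality is standard in communication-constrained estimation [14]. The receiver draws on stretch processing [15], multiple-dwell and sequential search [16], [17], and multirate filtering of chirps [18]. The new step in the lower bound is a recursion that uses the storage constraint at every sample inside a block. The new step in the construction is a schedule whose segment lengths, resolutions and word lengths give a summable storage cost.

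Section II states the problem. Section III gives the lower bound, Section IV describes the receiver, and Section V gives its reliability and storage. Section VI concludes. The proofs are in the Appendix.

*Notations*: Bold letters denote vectors and matrices, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\mathrm j=\sqrt{-1}$. The vector $1_I\mathbf v$ agrees with $\mathbf v$ on $I$ and vanishes elsewhere. $D(\cdot\|\cdot)$ is relative entropy in nats, and $x_+=\max(x,0)$. We write $f\asymp g$ when $f/g$ lies between two positive constants.

## II. Background Materials and Problem Statement

### A. Signal Model

We use the model of [1] on the Nyquist grid. The pulse is a real sequence with $|s_i|\le1$ that vanishes outside $0\le i<N_p$. There are $N$ range cells, where $N$ is any positive multiple of $N_p$. The echo of cell $n\in\{0,\dots,N-1\}$ is $\boldsymbol\psi_n=(s_{i-n})_i$.

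The down-sampling ratio $R\ge1$ divides $N_p$. With independent uniform chips $\chi_i=\pm1$, the RD is

$$(\boldsymbol\Phi\mathbf v)_m=\frac1{\sqrt R}\sum_{i=(m-1)R}^{mR-1}\chi_iv_i,\qquad m=1,\dots,M,\quad M=\frac{N+N_p}{R}.$$

Its rows are orthonormal, so white input noise remains white. The measurements are

$$\mathbf y=\mathbf A\boldsymbol\sigma+\mathbf z,\qquad \mathbf a_n=\boldsymbol\Phi\boldsymbol\psi_n,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I),\tag{1}$$

where $\mathbf a_n$ is column $n$ of $\mathbf A$. As in the simulations of [1], the coefficients $\sigma_n$ are independent, identically distributed and nonzero with probability $p$. They are real, with $|\sigma_n|\le\sigma_{\max}$. The scene, chips and noise are independent.

The LFM pulse of [1] is

$$s_i=\operatorname{Re}g(i)\quad(0\le i<N_p),\qquad g(i)=\exp\!\big(\mathrm j\pi(i-N_p/2)^2/N_p\big).\tag{2}$$

For this pulse, when the nonzero coefficients have magnitude at least $\sigma_{\min}$, we put

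$$\mathcal E=\frac{\sigma_{\min}^2N_p}{2R}.\tag{3}$$

This is the nominal matched-filter SNR of the weakest target after the RD.

### B. Receivers with Finite Storage

A *$Q$-bit receiver*, $Q\ge1$, starts from a fixed state $w_0$ and updates it by

$$w_m=f_m(w_{m-1},y_m)\in\{0,1\}^Q.\tag{4}$$

It declares cell $n$ occupied or empty as a function of its state at a prescribed time $m_n\le M$.

The measurable maps $f_m$, the decision rules and the times $m_n$ are arbitrary. They may depend on the pulse, the law of the scene, the chips, and independent coin flips. Read-only constants and scratch space within one update are thus not counted. Any finite-precision implementation of SegSR is such a receiver, with its decisions given by the estimated support.

A receiver is *$\beta$-reliable* if the expected number of missed targets and the expected number of false discoveries are each at most $\beta pN$. The expectation is over all sources of randomness. The first condition corresponds to a correct discovery rate of at least $1-\beta$ in the sense of [1]. Let $Q^*$ be the least $Q$ for which a $\beta$-reliable receiver exists.

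## III. Structure of Measurement Matrix and a Storage Lower Bound

Define the spectral peak factor of the pulse by

$$\kappa=\frac1{N_p}\max_\omega\Big|\sum_is_ie^{\mathrm j\omega i}\Big|^2.$$

For the pulse (2), $\kappa$ is bounded by an absolute constant (Lemma 2). Since $\mathbf A$ is a convolution followed by $\boldsymbol\Phi$, every chipping sequence gives

$$\|\mathbf A\|_2^2\le\kappa N_p,\qquad a_{m,n}^2\le R.\tag{5}$$

The next theorem shows that these two quantities limit the total evidence a receiver can collect.

**Theorem 1:** Let $\mathbf A$ be any real $M\times N$ matrix with $\|\mathbf A\|_2^2\le\lambda$ and $a_{m,n}^2\le\gamma$, where $\gamma>0$. Fix a deterministic $Q$-bit receiver. Let $P_n^0$ and $P_n^1$ be the laws of $w_{m_n}$ for the inputs $\mathbf z$ and $\mathbf a_n+\mathbf z$, respectively. Then

$$\sum_{n}\Big(D(P_n^0\|P_n^1)-\frac1{16}\Big)_+\le16\,Q\lambda\,\lceil16M\gamma\rceil.\tag{6}$$

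***Proof***: See Appendix A.

**Theorem 2:** In model (1) with any pulse, let $0<p\le1/2$, $0<\beta\le1/4$ and $\sigma_{\max}^2N_p\ge1$. Every $\beta$-reliable receiver satisfies

$$Q\ge c_0\,\frac{\ln(1/\beta)}{\kappa\,\sigma_{\max}^4N_p},\tag{7}$$

where $c_0>0$ is an absolute constant.

***Proof***: See Appendix B.

The bound does not depend on $p$, so making the scene sparser at fixed amplitudes does not weaken it. It also holds for every choice of the read-out times, so additional look-ahead does not weaken it.

## IV. Multilevel Segment-Sliding Scheme

From here on the pulse is (2). The nonzero coefficients satisfy $\sigma_{\min}\le|\sigma_n|\le\Gamma\sigma_{\min}$ for a fixed $\Gamma\ge1$.

The scheme rests on the following observation. A fraction $1/\mathcal E$ of an echo has an SNR of order one, which is enough to reject most empty cells. For a chirp, this fraction also occupies only a fraction $1/\mathcal E$ of the band. Its time-bandwidth product is therefore of order $N_p/\mathcal E^2$. The receiver first tests all delays at this coarse resolution. It then doubles the segment length repeatedly and tests only the survivors. Most of the pulse is left for a final matched filter.

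### A. Parameters

Fix $\epsilon\in(0,1)$, and put $\zeta=\epsilon/100$ and $\Delta=\zeta/(14\Gamma)$. Among the numbers $R2^k$ with $k$ an integer, let $L_0$ be the smallest with $\sigma_{\min}^2L_0\ge(96R)^2$, and let $h_0$ be the largest with $h_0L_0\le N_p/100$. Define

$$L_j=2^jL_0,\quad h_j=2^{-j}h_0,\quad G_j=\frac{L_j}{h_j},\quad\theta_j=\frac{\sigma_{\min}\sqrt{L_j}}{12R},\quad\rho_j=16^{-2^j}.\tag{8}$$

Let $J$ be the least index with $\rho_J\le\mathcal E^{-3}$, and let $r=\lceil\log_2(2/\beta)\rceil$.

### B. A Low-Precision Correlator

A correlator reads a window of at most $N_p$ samples. It is specified by:

- probes $\mathbf e_0,\dots,\mathbf e_{G-1}$ of norm at most one, supported on consecutive disjoint runs of samples;
- weight vectors $\mathbf v_\alpha\in\mathbb C^G$ of norm at most one;
- a batch length $\ell\le N_p$ and a range $\Omega\ge1$.

For a given list of indices $\alpha$, it approximates

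$$T_\alpha=\sum_bv_{\alpha,b}Y_b,\qquad Y_b=\mathbf e_b^T\mathbf y.$$

Put $u=\lceil G/\ell\rceil$. All rounding is random and unbiased: the real and imaginary parts move independently to one of their two neighboring grid points.

**Algorithm 1. Correlator**

1. Accumulate each $Y_b$ sample by sample, rounding to step $\Delta/N_p$ after each addition. Abort if the running sum exceeds $N_p$ in modulus.
2. Round the completed $Y_b$ to step $\Delta$ and append it to a buffer in signed unary code. Abort if the squared moduli in the buffer sum to more than $12\ell$.
3. When the buffer holds $\ell$ values or the window ends, add the weighted sum of the buffer to the accumulator of each listed $\alpha$, and clear the buffer. Round the accumulator to step $\Delta/\sqrt u$. Store each part modulo the least multiple of this step that exceeds $2\Omega$.
4. Return the residues nearest to zero.

### C. The Receiver

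A *level-$j$ segment* is a set of cells $[\nu,\nu+L_j)$ with $\nu$ a multiple of $L_j$. It is divided into $G_j$ *gates* of $h_j$ cells. In trial $t\in\{0,\dots,r-1\}$, its *window* is the Nyquist interval

$$\nu+3tL_J+2L_j+[0,L_j),\tag{9}$$

which is divided into $G_j$ *bins* $I_0,I_1,\dots$ of length $h_j$. The screening correlator of the segment has one statistic for each gate $\alpha\in\{0,\dots,G_j-1\}$. It uses

$$\mathbf e_b=\frac{\boldsymbol\Phi\big(1_{I_b}\,\overline{g(\cdot-\nu)}\big)}{\sqrt{h_j}},\quad v_{\alpha,b}=\frac{e^{2\pi\mathrm j\alpha bh_j^2/N_p}}{\sqrt{G_j}},\quad\ell=2^{-j}G_0,\quad\Omega=3\Gamma\sigma_{\min}\sqrt{L_j}.\tag{10}$$

A level-$J$ segment starting at $\nu^*$ also has a final correlator, with window $I^*=[\nu^*+3rL_J,\ \nu^*+N_p)$. Its probes select the individual samples. For cell $n$ it uses

$$\mathbf v_n=\frac{\boldsymbol\Phi(1_{I^*}\boldsymbol\psi_n)}{\|\boldsymbol\Phi(1_{I^*}\boldsymbol\psi_n)\|_2},\qquad\ell=\lceil N_p/\mathcal E^3\rceil,\qquad\Omega=3\Gamma\sqrt{\mathcal E},\tag{11}$$

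with $\mathbf v_n=\mathbf 0$ if the denominator vanishes. Only level-$J$ segments with $\nu^*<N$ and their subsegments are processed. Cells beyond $N-1$ are ignored.

**Algorithm 2. Multilevel Sliding Receiver**

1. Subtract the known mean $\bar\sigma\mathbf A\mathbf 1$ from the incoming samples, where $\bar\sigma=\mathbb E\sigma_n$.
2. For every trial, level and segment, run the screening correlator. At level $0$, list all gates. At level $j\ge1$, list both halves of every gate retained in the same trial by the two subsegments of level $j-1$.
3. A listed gate passes if its returned statistic has modulus at least $2\theta_j$. If there was no abort and at most $2\rho_jG_j$ gates pass, retain them. Otherwise retain none.
4. For each level-$J$ segment, run the final correlator on all cells in the gates retained at level $J$ by at least one trial.
5. Declare a listed cell occupied if there was no abort and its returned statistic has modulus at least $(1-2\zeta)\sqrt{\mathcal E}$. Declare all other cells empty.

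By (9), the window of the later subsegment ends exactly where the window of its parent begins. All levels and trials can therefore run together in one pass. Each level of each trial has one active window at a time.

## V. Reliability and Storage Requirements

**Theorem 3:** Fix $R$, $\Gamma$ and $\epsilon\in(0,1)$. There are positive constants $p_0,c_1,C_1$, depending only on these, with the following property. Let the pulse be (2), let the nonzero coefficients have magnitudes in $[\sigma_{\min},\Gamma\sigma_{\min}]$, and suppose that

$$\frac1{N_p}\le p\le p_0,\qquad(2+\epsilon)\ln\frac1p\le\mathcal E\le p^{-1/20},\qquad\ln4\le\ln\frac1\beta\le\frac{c_1\ln(1/p)}{\ln\ln(1/p)}.\tag{12}$$

Then Algorithm 2 is $\beta$-reliable, decides on each cell by the end of its echo, and uses at most $C_1N_p\ln(1/\beta)/\mathcal E^2$ bits.

***Proof***: See Appendix C.

Substituting $\sigma_{\max}^2=2R\Gamma^2\mathcal E/N_p$ in Theorem 2 gives the matching lower bound.

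**Corollary 1:** Under the conditions of Theorem 3, for every record length $N$,

$$Q^*\asymp\frac{N_p\ln(1/\beta)}{\mathcal E^2},\tag{13}$$

with constants depending only on $R$, $\Gamma$ and $\epsilon$.

The constant $2$ in (12) is the usual detection threshold, and no amount of storage lowers it. To see this, let every nonzero coefficient equal $\sigma_{\min}$, let $\mathcal E\le(2-\epsilon)\ln(1/p)$, and let $p\to0$ with $p\ge1/N_p$. Reveal all cells but one. If that cell is occupied, its likelihood ratio exceeds $p^{-1+\epsilon/8}$ with probability $o(1)$. An average false-alarm probability of at most $p$ therefore allows an average detection probability of at most $p^{\epsilon/8}+o(1)$.

Table I compares the relevant quantities just above this threshold.

TABLE I. STORAGE IN BITS FOR $\mathcal E=(2+\epsilon)\ln(1/p)$ AND FIXED $R,\Gamma,\epsilon,\beta,S$

| Quantity | Order |
|---|---|
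| SegSR sub-matrix at fixed word length [1] | $N_p^2$ |
| SegSR measurement window alone | $N_p$ |
| Minimal storage $Q^*$ | $N_p/\ln^2(1/p)$ |
| Entropy of the support in one pulse width | $N_p\,p\ln(1/p)$ |

## VI. Conclusions and Discussions

This paper has determined how far the storage of segment-sliding processing can be reduced for support recovery in the regime (12). The results are:

1. a lower bound for all one-pass receivers and all bounded pulses;
2. a multilevel receiver for the LFM pulse that attains the bound up to a constant factor;
3. the resulting law (13), which gives the order of the storage in the pulse length, the SNR and the error rate together.

The results concern orders of growth. The constants are not optimized, and (7) is numerically uninformative at the value $N_p=1000$ simulated in [1]. The construction assumes on-grid targets of bounded dynamic range, and it uses $\sigma_{\min}$, $\Gamma$ and $\bar\sigma$. The exact dependence on $R$ and $\Gamma$ remains open, as does the tightness of (7) for pseudorandom pulses, whose short pieces are not narrowband.

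## Appendix

### A. Proof of Theorem 1

We first bound the evidence collected in one short block.

**Lemma 1:** Let a deterministic $Q$-bit receiver start in a fixed state and read $B$ consecutive samples, where $B\gamma\le1/8$. Let $K$ be the law of its final state for noise alone. Let $K_n$ be that law when the corresponding entries of $\mathbf a_n$ are added. Then

$$\sum_nD(K\|K_n)\le16Q\lambda.$$

***Proof***: Number the samples $1,\dots,B$, and take all expectations under noise alone. Put

$$\Lambda_{m,n}=\exp(a_{m,n}z_m-a_{m,n}^2/2).$$

Let $F_{m,n}$ be the likelihood ratio of the state $w_m$, with $\mathbf a_n$ present versus absent. It takes finitely many positive values, $F_{0,n}=1$, and (4) gives

$$F_{m,n}=\mathbb E[F_{m-1,n}\Lambda_{m,n}\mid w_m].\tag{A.1}$$

Define $X_{m,n}=1+\sum_{i\le m}F_{i-1,n}(\Lambda_{i,n}-1)$. We claim that $\mathbb E[X_{m,n}\mid w_m]=F_{m,n}$. Suppose this holds at time $m-1$. Since $z_m$ is independent of the past,

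$$\mathbb E[X_{m,n}\mid w_{m-1},z_m]=F_{m-1,n}\Lambda_{m,n}.$$

The state $w_m$ is a function of $(w_{m-1},z_m)$, so (A.1) gives the claim at time $m$. Consequently,

$$F_{m,n}-1=\mathbb E\Big[\sum_{i\le m}a_{i,n}z_i+\sum_{i\le m}(\Lambda_{i,n}-1-a_{i,n}z_i)+\sum_{i\le m}(F_{i-1,n}-1)(\Lambda_{i,n}-1)\ \Big|\ w_m\Big].\tag{A.2}$$

Let $V=\max_{m\le B}\sum_n\mathbb E(F_{m,n}-1)^2$. We bound the three terms of (A.2) in mean square, summed over $n$.

For the first term, let an event have probability $q>0$, and let $\boldsymbol\mu$ be the conditional mean of $(z_1,\dots,z_m)$ on it. Jensen's inequality applied to $\exp(\boldsymbol\mu^T\mathbf z)$ gives $\exp(\|\boldsymbol\mu\|_2^2)\le q^{-1}\exp(\|\boldsymbol\mu\|_2^2/2)$. This is the level-one inequality $\|\boldsymbol\mu\|_2^2\le2\ln(1/q)$. The state $w_m$ has entropy at most $Q\ln2$, so the first term contributes at most $2Q\lambda\ln2$.

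For the other two terms we drop the conditioning, which can only increase the mean square. The second sum has independent centered terms of variance $e^{a_{i,n}^2}-1-a_{i,n}^2\le a_{i,n}^4$. Each row of $\mathbf A$ has squared norm at most $\lambda$, so its contribution is at most

$$\sum_{i\le B}\sum_na_{i,n}^4\le B\gamma\lambda\le\lambda/8.\tag{A.3}$$

The third sum consists of martingale differences. It contributes at most $B(e^\gamma-1)V\le V/4$.

Minkowski's inequality now gives

$$\sqrt V\le\sqrt{2Q\lambda\ln2}+\sqrt{\lambda/8}+\tfrac12\sqrt V,\qquad\text{so}\qquad V\le10Q\lambda.\tag{A.4}$$

To pass to $D(K\|K_n)$ we must also control small values of $F_{B,n}$. Let

$$\varphi(x)=\tfrac12(x-1)^2-2(x\ln x-x+1)+(x-1-\ln x).$$

Then $\varphi(1)=0$ and $\varphi''(x)=(1-1/x)^2\ge0$. For $\Lambda=\exp(az-a^2/2)$ with $z$ standard normal, we have $\mathbb E\Lambda^2=e^{a^2}$ and $\mathbb E\Lambda\ln\Lambda=-\mathbb E\ln\Lambda=a^2/2$. Hence

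$$\mathbb E\varphi(x\Lambda)-\varphi(x)=\frac{a^2}2(x-1)^2+\frac{x^2}2\big(e^{a^2}-1-a^2\big).$$

By (A.1), $\mathbb EF_{m,n}^2\le e^{B\gamma}<2$. Apply Jensen's inequality to (A.1), sum over $m$ and $n$, and use (A.3). This gives

$$\sum_n\mathbb E\varphi(F_{B,n})\le V/16+\lambda/8.$$

Finally, $x\ln x-x+1\le(x-1)^2$ implies $x-1-\ln x\le\varphi(x)+\frac32(x-1)^2$. Since $D(K\|K_n)=\mathbb E[F_{B,n}-1-\ln F_{B,n}]$,

$$\sum_nD(K\|K_n)\le\frac{25}{16}V+\frac\lambda8\le16Q\lambda.\qquad■$$

**Proof of Theorem 1:** If $\gamma>1/8$, data processing gives $\sum_nD(P_n^0\|P_n^1)\le\frac12\sum_n\|\mathbf a_n\|_2^2\le M\lambda/2$, which implies (6).

Otherwise put $B=\lfloor1/(8\gamma)\rfloor\ge1/(16\gamma)$. Cut the stream into blocks of $B$ samples, of which there are at most $\lceil16M\gamma\rceil$. Under either input, the states at the block boundaries up to time $m_n$, followed by $w_{m_n}$, form a Markov chain.

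By data processing and the chain rule, $D(P_n^0\|P_n^1)$ is at most the sum of the divergences of the transitions. Each is averaged over its starting state under noise alone. The final incomplete block contributes at most $B\gamma/2\le1/16$. For the complete blocks, the law of the starting state does not depend on $n$. Extend the sum to all blocks, sum over $n$, and apply Lemma 1 to each block and starting state. This gives (6). ■

### B. Proof of Theorem 2

Independently draw the chips and coins, a scene $\boldsymbol\sigma$, a uniform cell $n$, and an amplitude $\xi$ from the law of a nonzero coefficient. With these fixed, let $D_n$ be the relative entropy of the law of $w_{m_n}$ under the scene $\boldsymbol\sigma$ with respect to its law when $\xi$ is added to cell $n$.

The fixed shift $\mathbf A\boldsymbol\sigma$ can be absorbed into the maps $f_m$. Theorem 1 therefore applies to the matrix $\xi\mathbf A$, with $\lambda=\kappa\sigma_{\max}^2N_p$ and $\gamma=R\sigma_{\max}^2$ by (5). Since $M\le2N/R$ and $N\sigma_{\max}^2\ge1$, we have $\lceil16M\gamma\rceil\le33N\sigma_{\max}^2$. The event $\sigma_n=0$ has probability at least $1/2$, so

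$$\mathbb E[D_n\mid\sigma_n=0]\le\frac1{16}+1056\,Q\kappa\sigma_{\max}^4N_p.\tag{B.1}$$

Conditioned on $\sigma_n=0$, the two scenes are distributed as a random scene with cell $n$ empty and with cell $n$ occupied. A $\beta$-reliable receiver declares the cell empty with probability at least $1/2$ in the first case and at most $\beta$ in the second. Data processing and joint convexity of relative entropy give

$$\mathbb E[D_n\mid\sigma_n=0]\ge\frac12\ln\frac1{4\beta(1-\beta)}\ge\frac1{10}\ln\frac1\beta.\tag{B.2}$$

The last inequality holds at $\beta=1/4$, and the difference between its two sides decreases on $(0,1/4]$. Since $\frac1{16}\le\frac1{20}\ln(1/\beta)$, (B.1) and (B.2) give (7) with $c_0=1/21120$. ■

### C. Proof of Theorem 3

Constants in this subsection depend only on $R$, $\Gamma$ and $\epsilon$. We choose $c_1$ small and then $p_0$ small, so that $\mathcal E$ and $N_p$ are as large as needed. Besides Hoeffding's lemma and inequality [21], we use three standard results.

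- *Van der Corput's estimate* [19, Thm. 2.2]. If $f$ is a real quadratic with $|f''|=\eta>0$ and $I$ is an integer interval, then $|\sum_{i\in I}e^{2\pi\mathrm jf(i)}|\le C(|I|\eta^{1/2}+\eta^{-1/2})$, with $C$ absolute.
- *The large sieve* [20]. If the points $x_\alpha$ are $\eta$-separated modulo one, then $\sum_\alpha|\sum_{b=0}^{G-1}Y_be^{2\pi\mathrm jbx_\alpha}|^2\le(G+1/\eta)\sum_b|Y_b|^2$.
- *Bennett's inequality* [21, Thm. 2.9]. A sum of independent centered variables, each bounded by $U$ in modulus and of total variance at most $V$, has modulus at least $2U$ with probability at most $2(eV/2U^2)^2$.

**Lemma 2:** For the pulse (2), there is an absolute constant $C$ such that:

1. $\kappa\le C$;
2. $|\sum_{i\in I}g(i-n)g(i-k)|\le C\sqrt{N_p}$ for all $n,k$ and every interval with $|I|\le N_p$;
3. $|\boldsymbol\psi_n^T\boldsymbol\psi_k|\le C\sqrt{N_p}$ for $n\ne k$.

***Proof***: Parts 1 and 2 follow from van der Corput's estimate with $\eta=1/N_p$ and $\eta=2/N_p$. For part 3 we may assume $|n-k|<N_p$. By part 2, it suffices to bound the sum of $g(i-n)\overline{g(i-k)}$ over the overlap of the two echoes. This is a geometric sum. With $d=\min(|n-k|,N_p-|n-k|)$, its modulus is

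$$\frac{|\sin(\pi d^2/N_p)|}{\sin(\pi d/N_p)}\le\frac{\sqrt{\pi d^2/N_p}}{2d/N_p}\le\sqrt{N_p}.\qquad■$$

**Lemma 3:** Let Algorithm 1 read $\mathbf x+\mathbf z$, with $\mathbf x$ fixed, and let $\mu_\alpha$ be the value of $T_\alpha$ for $\mathbf z=\mathbf 0$. Attach rounding coins to every $\alpha$, listed or not. Let $\hat T_\alpha$ be the value obtained with these coins when aborts and modular reduction are omitted. Then:

1. The real and imaginary parts of $\hat T_\alpha-\mu_\alpha$ each have modulus at least $x$ with probability at most $2\exp(-x^2/(2+2\Delta^2))$.
2. If there is no abort, $\alpha$ is listed and $|\hat T_\alpha|\le\Omega$, then the returned value is $\hat T_\alpha$.
3. If $\mathbf x$ has energy at most $\ell$ on the window, an abort has probability at most $10u/\ell$.
4. With $k$ listed indices, the storage apart from the list is $O(\ell+\ln N_p+k\ln(2u\Omega))$ bits.

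***Proof***: The Gaussian component of either part has variance at most one. Given the input, the rounding errors are martingale differences. By Hoeffding's lemma, rounding to step $q$ has sub-Gaussian variance proxy $q^2/4$. Since $\|\mathbf v_\alpha\|_2\le1$, each of Steps 1–3 adds at most $\Delta^2/4$ to the proxy. This proves part 1.

Rounding commutes with reduction modulo a multiple of the step, which proves part 2.

For part 3, every running sum is at most $\|\mathbf x+\mathbf z\|_2+1$ in modulus, where the norm is taken over the window. The mean square of this norm is at most $2N_p$. So Step 1 aborts with probability at most $8/N_p\le8/\ell$.

Each buffered value is within $1$ of $Y_b$. The variables $|\mathbf e_b^T\mathbf z|^2$ are independent, with mean at most $1$ and variance at most $2$. Their sum over a batch exceeds $2\ell$ with probability at most $2/\ell$. Otherwise the buffer energy is at most $3(\ell+2\ell+\ell)=12\ell$. A union bound proves part 3.

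The energy cap limits the unary buffer to $O(\ell)$ bits. Each accumulator takes $O(u\Omega^2)$ values, and the running sum needs $O(\ln N_p)$ bits. This proves part 4. ■

**Proof of Theorem 3:** The definitions give

$$L_0\asymp\frac{N_p}{\mathcal E},\quad h_0\asymp\mathcal E,\quad G_j\asymp\frac{4^jN_p}{\mathcal E^2},\quad2^J\asymp\ln\mathcal E,\quad\rho_J\ge\mathcal E^{-6},\quad64\cdot2^j\le\theta_j^2\le128\cdot2^j.\tag{C.1}$$

Also $\mathcal E\le N_p^{1/20}$. Thus every $h_j$ with $j\le J$ is a multiple of $R$. Every batch length is an integer between $N_p/\mathcal E^3$ and $N_p$, and every correlator has $u\le C\mathcal E^3$.

By (12), $r\le3\ln(1/\beta)\le3c_1\mathcal E/\ln\mathcal E$. We choose $c_1$ so that

$$3rL_J\le\Delta N_p.\tag{C.2}$$

Every window then lies inside the echo of every cell of its segment. In particular, each decision is made by the end of the echo.

Fix a cell $n$, in the level-$J$ segment starting at $\nu^*$, and condition on $\sigma_n$. After Step 1 of Algorithm 2, the input is $\mathbf x+\mathbf z$, where

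$$\mathbf x=(\sigma_n-\bar\sigma)\mathbf a_n+\mathbf c,\qquad\mathbf c=\sum_{k\ne n}(\sigma_k-\bar\sigma)\mathbf a_k,\qquad|\bar\sigma|\le p\Gamma\sigma_{\min}.$$

For every chipping sequence, the clutter $\mathbf c$ is centered. By (5) and Lemma 2,

$$\operatorname{Cov}(\mathbf c)\preceq Cp\mathcal E\,\mathbf I.\tag{C.3}$$

*1) The chips.* Let $\mathbf q$ be fixed, with $|q_i|\le1$, and supported on an interval of length at most $N_p$. Then $(\boldsymbol\Phi\mathbf q)^T\mathbf a_k$ is a sum of at most $N_p/R+1$ independent terms of modulus at most $R$. Its mean is $\mathbf q^T\boldsymbol\psi_k/R$. By Hoeffding's inequality,

$$\big|(\boldsymbol\Phi\mathbf q)^T\mathbf a_k-\mathbf q^T\boldsymbol\psi_k/R\big|\le N_p^{2/3}\tag{C.4}$$

except with probability $4\exp(-N_p^{1/3}/C)$.

By (10), a screening statistic is the correlation of the input with $L_j^{-1/2}\boldsymbol\Phi\mathbf q$, where

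$$q_i=\overline{g(i-\nu)}\,e^{2\pi\mathrm j\alpha bh_j^2/N_p}\qquad(i\in I_b).\tag{C.5}$$

We require (C.4) with $k=n$ for the $r(J+1)$ templates of the gates containing $n$. We also require it for $\mathbf q=1_{I^*}\boldsymbol\psi_n$ and the at most $2N_p$ cells $k$ whose echoes meet $I^*$. These requirements fail with probability at most $N_p^{-2}\le p^2$. Fix chips that satisfy them.

*2) The final test.* Lemma 2 and (C.2) give

$$(1_{I^*}\boldsymbol\psi_n)^T\boldsymbol\psi_n=\tfrac12|I^*|+O(\sqrt{N_p}),\qquad|(1_{I^*}\boldsymbol\psi_n)^T\boldsymbol\psi_k|\le\Delta N_p+O(\sqrt{N_p})\quad(k\ne n).$$

The set $I^*$ is a union of RD intervals, so $\|\boldsymbol\Phi(1_{I^*}\boldsymbol\psi_n)\|_2^2=(\boldsymbol\Phi(1_{I^*}\boldsymbol\psi_n))^T\mathbf a_n$. By (C.4),

$$\big|\sigma_{\min}\mathbf v_n^T\mathbf a_n-\sqrt{\mathcal E}\big|\le\Delta\sqrt{\mathcal E},\qquad\sigma_{\min}|\mathbf v_n^T\mathbf a_k|\le3\Delta\sqrt{\mathcal E}\quad(k\ne n).$$

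Apply Bennett's inequality with $U=6\Gamma\Delta\sqrt{\mathcal E}$ and the variance bound (C.3). It gives $|\mathbf v_n^T\mathbf c|\le12\Gamma\Delta\sqrt{\mathcal E}$ except with probability $Cp^2$. On this event, the noiseless final statistic satisfies

$$|\mu_n|\le\zeta\sqrt{\mathcal E}\ \text{ if }\sigma_n=0,\qquad(1-\zeta)\sqrt{\mathcal E}\le|\mu_n|\le2\Gamma\sqrt{\mathcal E}\ \text{ if }\sigma_n\ne0.$$

The final statistic is real. By Lemma 3, an empty cell can be declared occupied only if $|\hat T_n|\ge(1-2\zeta)\sqrt{\mathcal E}$, whatever the screening does. Hence

$$\Pr(\text{cell }n\text{ declared occupied}\mid\sigma_n=0)\le Cp^2+2\exp\Big(-\frac{(1-3\zeta)^2\mathcal E}{2+2\Delta^2}\Big)\le Cp^2+2p^{1+\epsilon/4}.\tag{C.6}$$

Now let $\sigma_n\ne0$. On the same clutter event, the target is declared provided that it is listed, the correlator does not abort, and $|\hat T_n-\mu_n|\le\zeta\sqrt{\mathcal E}$. The last condition fails with probability at most $2p^{\zeta^2/2}$.

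*3) The scene.* The expected energy of $\mathbf x$ on the samples covering $[\nu^*,\nu^*+N_p)$ is at most $C\mathcal E+Cp\mathcal EN_p$, which is $O(p\mathcal EN_p)$. By Markov's inequality, this energy is at most

$$H=N_p\mathcal E^{-9}$$

except with probability $Cp\mathcal E^{10}\le C\sqrt p$.

By (C.3), the clutter contributes at most $1$ in modulus to each of the $r(J+1)$ screening statistics of the gates containing $n$, except with probability $Cp\mathcal E^2$. Fix a scene with these two properties and the clutter event of step 2.

Every batch length exceeds $H$. By Lemma 3, each correlator whose segment contains $n$ aborts with probability at most $C\mathcal E^6/N_p\le C\sqrt p$.

*4) The true gate.* Consider one trial and one level, and let the window start at $i_0$. Let $n$ lie in gate $\alpha$. Up to a constant phase,

$$g(i-n)\overline{g(i-\nu)}=e^{-2\pi\mathrm j(n-\nu)(i-i_0)/N_p}.$$

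For $i\in I_b$,

$$0\le(n-\nu)(i-i_0)-\alpha bh_j^2\le2h_jL_j\le N_p/50.$$

So, up to a constant phase, the template (C.5) is within $\pi/25$ of $\overline{g(i-n)}$ throughout the window. By Lemma 2,

$$|\mathbf q^T\boldsymbol\psi_n|\ge\Big(\frac12-\frac\pi{25}\Big)L_j-C\sqrt{N_p}.$$

Here $1/2-\pi/25>0.37$ and $L_j\ge N_p^{0.95}/C$. By (C.4), the contribution of the target to $\mu_\alpha$ has modulus at least $\sigma_{\min}\sqrt{L_j}/(3R)=4\theta_j$. By the Cauchy–Schwarz inequality, its modulus is at most $2\Gamma\sigma_{\min}\sqrt{L_j}$. The clutter contributes at most $1\le\theta_j$. Therefore

$$|\hat T_\alpha-\mu_\alpha|<\theta_j\quad\Longrightarrow\quad2\theta_j\le|\hat T_\alpha|\le\Omega.\tag{C.7}$$

*5) The other gates.* Any gate $\alpha'$ can pass only if $|\mu_{\alpha'}|\ge\theta_j$ or $|\hat T_{\alpha'}-\mu_{\alpha'}|\ge\theta_j$. The points $\alpha'h_j^2/N_p$ lie in $[0,1/100]$, and $h_jL_j>N_p/200$. The large sieve and (C.1) give

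$$\sum_{\alpha'}|\mu_{\alpha'}|^2\le\Big(1+\frac{N_p}{h_jL_j}\Big)H\le201H\le\rho_jG_j.$$

Thus at most $\rho_jG_j$ gates are of the first kind. By Lemma 3, for every gate,

$$\Pr\big(|\hat T_{\alpha'}-\mu_{\alpha'}|\ge\theta_j\big)\le4e^{-\theta_j^2/8}\le4e^{-8\cdot2^j}\le\rho_j^2.$$

By Markov's inequality, more than $\rho_jG_j$ gates are of the second kind with probability at most $\rho_j$.

*6) Combining the trials.* Call a trial successful if, at every level, the correlator of the segment containing $n$ has three properties:

- it does not abort;
- the premise of (C.7) holds;
- at most $\rho_jG_j$ gates are of the second kind.

By induction on $j$, a successful trial retains the gate containing $n$ at every level. A trial is unsuccessful with probability at most

$$\sum_{j=0}^J(\rho_j^2+\rho_j)+C(J+1)\sqrt p<\frac12.$$

The three properties do not depend on the lists. In trial $t$ they involve only that trial's coins and the noise on $\nu^*+3tL_J+[0,3L_J)$. These intervals are disjoint, so the trials succeed independently given the chips and the scene. Collecting all the exceptional events,

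$$\Pr(\text{cell }n\text{ missed}\mid\sigma_n\ne0)\le2^{-r}+C\sqrt p+2p^{\zeta^2/2}.\tag{C.8}$$

We have $2^{-r}\le\beta/2$ and $\beta\ge p^{c_1/\ln\ln(1/p)}$. For small $p_0$, (C.8) is therefore at most $\beta$, and (C.6) is at most $\beta p$. The receiver is $\beta$-reliable.

*7) Storage.* An increasing list of at most $k$ indices out of $G$ can be stored through its gaps in $O(k\ln(2G/k))$ bits. A list retained at level $j$ thus needs

$$O(2^j\rho_jG_j)=O(8^j\rho_jG_0)$$

bits. For $j<J$, the accumulators that it generates at level $j+1$ have $O(j+1)$ bits each and obey the same total bound. Each trial holds a bounded number of such lists per level at any time.

Level $0$ has $G_0$ accumulators of $O(1)$ bits. The buffer and running sum at level $j$ need $O(2^{-j}G_0)$ bits. Since $\sum_j(2^{-j}+8^j\rho_j)<\infty$, all the screening together uses $O(rG_0)$ bits.

At any time, at most $N_p/L_J+1=O(\mathcal E)$ level-$J$ segments await or undergo the final test. Each has a buffer of $O(N_p/\mathcal E^3)$ bits and at most $2r\rho_JL_J$ listed cells. Its lists and accumulators need $O(r\rho_JL_J\ln\mathcal E)$ bits. Since $\rho_J\le\mathcal E^{-3}$, the total for the final tests is

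$$O\big(N_p\mathcal E^{-2}+r\rho_JN_p\ln\mathcal E\big)=O(rN_p/\mathcal E^2).$$

All these caps hold for every input. As $G_0\asymp N_p/\mathcal E^2$ and $r\le3\ln(1/\beta)$, the theorem follows. ■
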